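# STAC: Stationary Consolidation and the Exact Worst-Case Price of Label Skew

Claude

*Autonomous unpublished manuscript*

**Abstract**—Logit adjustment corrects a loss for the label distribution of a group of samples, such as one client or a cohort of clients whose activations are concatenated. Yang and Liu found experimentally that it works much better after concatenation. We determine the exact worst-case size of this effect when groups share their class-conditional distributions.

For any network, the balanced excess cross-entropy is at most $1/\gamma$ times the logit-adjusted one, where $\gamma$ is an explicit function of the label distributions. This factor is best possible for every label partition. A Markov chain rule, STAC, merges arbitrary local classifiers with the same factor, and no merging rule has a smaller one.

The factor also binds learners that see all the raw data. With independent samples, $N$ candidate models including the true one, and feature skew of any size $\nu\in(0,1)$, the worst-case minimax cumulative risk lies between $(\log N)/\gamma$ and $(\log N)/((1-\nu)\gamma)$. For cohorts of $m$ independent clients in the Gamma–Dirichlet partition with parameter $\beta$, the price is exactly $1/\gamma=1+1/(2m\beta)$.

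## I. Introduction

Split Federated Learning (SFL) trains the first layers of a network on the clients and the remaining layers on a server [2]. Its accuracy suffers when clients hold different label distributions, and especially when they lack some classes.

Yang and Liu [1] proposed SCALA for this setting. The server concatenates the activations of the participating clients, and the losses on both sides use logit adjustments [3]. Their ablations show that adjustment on single clients is much less effective than adjustment after concatenation. Their theory does not cover this finding. One theorem treats concatenation without adjustment, and the other treats a single classifier update under orthogonal features.

This leaves three questions. How much does logit adjustment lose on a skewed group? Could another method lose less? How many clients must be concatenated to repair the loss?

One number governs all three. Suppose that there are $M$ classes and that a training sample comes from a random group $g$ with label distribution $P_g$. With $0/0=0$, define

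$$
\gamma_{yy'}(t)=M\,\mathbb E_g\frac{P_g(y)P_g(y')}{tP_g(y)+(1-t)P_g(y')},\qquad 
\gamma=\min_{y\ne y'}\ \inf_{0<t<1}\gamma_{yy'}(t). \tag{1}
$$

We call $1/\gamma$ the *price of label skew*. It equals $1$ when all groups are balanced. It is infinite exactly when some two classes never share a group. The contributions are as follows.

- **Exact price.** Under pure label skew, $1/\gamma$ is the best constant converting adjusted excess loss into balanced excess loss. In a split model, client-side error pays the price of single clients, while server-side error pays the price of cohorts (Theorem 1).
- **Optimal consolidation.** Under pure label skew with $\gamma>0$, STAC turns arbitrary local classifiers into one classifier that, after adjustment, is on average at least as good as they are on their own distributions. Its factor $1/\gamma$ is optimal among all merging rules (Theorem 2).
- **Optimality among all learners.** For finite realizable model classes and independent samples, arbitrarily small feature skew forces every learner to pay $1/\gamma$ in the worst case (Theorem 3).
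- **The law of concatenation.** For any equal-size clients forming a balanced population, random cohorts of size $m\ge2$ have price at most $1+(2M+1)/(m-1)$. For independently drawn clients we give closed forms and prove diminishing returns (Theorem 4).

## II. Related Works

### A. Logit Adjustments

Shifting logits by log-priors is classical in case-control statistics [5]. It is standard in long-tailed learning [3] and has been adapted to federated clients [4]. Cortes, Mohri and Zhong [6] bound the balanced error of adjusted losses for a single label distribution, with a factor scaling as $1/P_{\min}$. For unrestricted classifiers, the one-group case of Theorem 1 improves this to $1/\sqrt{P_{\min}}$. Consistency and asymptotic properties of losses over sampled classes are studied in [7], [8].

### B. Combining Classifiers with Different Label Sets

Stationary distributions have been used to couple pairwise classifiers [9] and to fit choice models [10]. STAC uses a chain of this kind. Other approaches use distillation [11], or weight the classifiers by their input densities [12]. Incoherent forecasts are known to be dominated by coherent ones [13]. Theorem 2 shows that the stationary distribution is such a dominating forecast and has the optimal risk constant.

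### C. Strong Data Processing

For a balanced population, $1-\gamma$ is the strong data processing constant [14] of the channel from a label to its group. Ordentlich and Polyanskiy [15] proved that such constants are determined by two-point inputs. Lemma 1 is their theorem in our notation, and we include a proof. Koehler, Heckett and Risteski [16] used entropy inequalities in a similar way to compare pseudolikelihood with likelihood.

The Jensen step in Theorem 4(a) follows an argument for importance resampling [18]. Related monotonicity and convexity results in the number of samples appear in [19], [20].

### D. Summary and Motivation

To our knowledge, earlier work does not give the exact cost of a general label partition, a matching bound for all learners, or the dependence of that cost on concatenation. These are the subjects of Theorems 1–4.

## III. Proposed Method: STAC

### A. Motivation

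A label can be predicted by first guessing which group an input came from and then guessing its class within that group. Logit adjustment trains only the second step. However, a prediction of the label also implies a prediction of the group. STAC supplies the missing first step by requiring the two predictions to agree.

### B. Preliminaries

Inputs lie in an arbitrary finite set $\mathcal X$, and $M\ge2$. Logarithms are natural unless marked otherwise. A group may be a client, a cohort, or a minibatch with its label histogram. The law of $g$ is arbitrary, so unequal data sizes and unequal participation are allowed. Write $\bar P=\mathbb E_gP_g$, and assume that its smallest entry $\bar P_{\min}$ is positive.

Given class-conditional distributions $p(x\mid y)$, the balanced input distribution and posterior are

$$
\mu(x)=\frac1M\sum_y p(x\mid y),\qquad p_x(y)=\frac{p(x\mid y)}{M\mu(x)}.
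$$

A classifier $q$ assigns a label distribution $q_x$ to each input. Zero probabilities are allowed. Its balanced excess cross-entropy is

$$
\mathcal E(q)=\sum_x\mu(x)\,\mathrm{KL}(p_x\|q_x).
$$

By Pinsker's inequality, its balanced classification error exceeds the Bayes error by at most $\sqrt{2\mathcal E(q)}$.

Adding $\log P_g$ to the logits produces

$$
q_x^g(y)=\frac{q_x(y)P_g(y)}{\langle q_x,P_g\rangle},
$$

with $q_x^g=P_g$ if the denominator vanishes.

**Assumption 1** (Pure Label Skew). A sample is generated by drawing $g$, then $y\sim P_g$, then $x\sim p(\cdot\mid y)$.

The posterior in group $g$ is then $p_x^g$. The excess logit-adjusted loss is therefore

$$
\mathcal L(q)=\mathbb E_{g,x}\,\mathrm{KL}(p_x^g\|q_x^g).
$$

### C. Algorithm Description

Suppose that each group has its own classifier $q_{g,x}$. These classifiers may have unrelated architectures and may contradict one another. Their average excess loss on their own distributions is

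$$
\varepsilon=\mathbb E_{g,x}\,\mathrm{KL}(p_x^g\|q_{g,x}).
$$

> **Algorithm 1: Stationary Consolidation (STAC) at an input $x$**
>
> 1. Form the Markov matrix
> $$T_x(y,y')=\mathbb E_g\big[P_g(y)\,q_{g,x}(y')\big]+(1-\bar P(y))\,\mathbf 1\{y=y'\}.$$
> 2. Let $v_0$ be uniform on the classes.
> 3. Return $\hat q_x=\lim_{j\to\infty}v_0T_x^j$.

The limit exists because $T_x$ has a positive diagonal. The rule needs no samples and no density estimates.

## IV. Theoretical Analysis

### A. The Price of Logit Adjustments

For a split model, let $h$ be the common client-side map and $q$ the server-side classifier. Use subscripts $c$ and $s$ for the group laws on the two sides. In SCALA these are single clients and cohorts, respectively. Define

$$
\varepsilon_c=\inf_{q'}\mathcal L_c(q'\circ h),\qquad 
\varepsilon_s=\mathcal L_s(q\circ h)-\inf_{q'}\mathcal L_s(q'\circ h).
$$

Thus $\varepsilon_c$ is the label information lost at the cut, as seen by single clients, and $\varepsilon_s$ is the remaining server-side error.

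**Theorem 1.** *Under Assumption 1, the following hold for classifiers with finite $\mathcal E$.*

*(a) We have $\gamma\,\mathcal E(q)\le\mathcal L(q)$. For every law of groups, $\gamma$ is the largest constant for which this holds over all input sets, class-conditional distributions and classifiers.*

*(b) If $\gamma_c,\gamma_s>0$, then*

$$
\mathcal E(q\circ h)\le\frac{\varepsilon_c}{\gamma_c}+\frac{\varepsilon_s}{\gamma_s},
$$

*and neither coefficient can be reduced.*

*Proof.* See Appendix A.

The theorem needs no smoothness, convexity, bounded logits or bounded gradient dissimilarity. It gives two insights. First, adjusted training guarantees excess balanced error at most $\sqrt{2\mathcal L(q)/\gamma}$. For a single long-tailed group, $\gamma=MP_{\min}$. Second, concatenation discounts only the server-side error. This favors a shallow cut that discards little information, in agreement with the split-point experiments in [1].

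### B. Optimality of STAC

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Suppose that $\gamma>0$, or that every $q_{g,x}$ has the same support as $P_g$. Then STAC satisfies*

$$
\gamma\,\mathcal E(\hat q)\le\mathcal L(\hat q)\le\varepsilon .
$$

*(b) Fix the law of groups. Consider any possibly randomized rule that receives this law, all local classifiers and the distribution $\mu$. If its output always satisfies $\mathbb E\,\mathcal E\le C\varepsilon$, then $C\ge1/\gamma$.*

*Proof.* See Appendix B.

By part (a), one shared classifier with logit offsets is on average at least as good as a family of personalized classifiers, and it can be computed from their outputs alone. Part (b) covers ensembles and distillation with unlimited unlabeled data from $\mu$.

### C. Optimality among All Learners

We now give the learner all the raw data and let inputs vary slightly between groups.

**Assumption 2** (Bounded Feature Skew). Samples $(g,x,y)$ are independent and are generated as in Assumption 1, except that group $g$ uses the class-conditional distributions $u_g(x)p(x\mid y)$. The factors $u_g$ are unknown, keep these distributions normalized, and satisfy $|u_g-1|\le\nu$.

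**Assumption 3** (Realizability). The balanced posterior $p$ belongs to a known class $\mathcal H$ of at most $N$ classifiers.

The learner knows the law of groups and outputs $\hat q_n$ after $n$ samples. Define

$$
R_n=\sup_{\mathcal X,\mathcal H}\ \inf_{\text{learner}}\ \sup\ \mathbb E\,\mathcal E(\hat q_n),\qquad
R_\Sigma=\sup_{\mathcal X,\mathcal H}\ \inf_{\text{learner}}\ \sup\ \sum_{n\ge0}\mathbb E\,\mathcal E(\hat q_n),
$$

where the inner suprema range over data distributions satisfying Assumptions 2 and 3.

**Theorem 3.** *For every law of groups, every $N\ge2$ and every $\nu\in(0,1)$,*

$$
\frac{\log N}{\gamma}\le R_\Sigma\le\frac{\log N}{(1-\nu)\gamma}.
$$

*Moreover,*

$$
R_n\le\frac{\log N}{(1-\nu)\gamma\,(n+1)},\qquad 
\liminf_{n\to\infty}nR_n\ge\frac{\lfloor\log_2N\rfloor}{8\gamma}.
$$

*Here $1/0=\infty$.*

*Proof.* See Appendix C.

As $\nu\downarrow0$, the cumulative risk tends to exactly $(\log N)/\gamma$. Logit-adjusted likelihoods followed by STAC attain this value, so no other loss or training procedure improves the constant.

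The condition $\nu>0$ is necessary. If $\nu=0$ and $\bar P$ is uniform, pooling the data gives cumulative risk at most $\log N$. Similarly, if each client has its own factor $u_g$, the lower bound applies with clients as the groups, even to a learner that concatenates. Concatenation therefore lowers this minimax price when the members of a cohort share a factor.

### D. The Effect of Concatenated Activations

Write $\gamma_m$ and $\mathcal L_m$ for cohorts of $m$ clients. In parts (a) and (d), clients have equal sizes, so $P_g$ is the average of their label distributions.

**Theorem 4.**

*(a) Fix any $K$ clients, and choose a uniformly random cohort of size $2\le m\le K$. With $\chi=\max_y\frac1K\sum_k(P_k(y)/\bar P(y))^2\le1/\bar P_{\min}$,*

$$
M\bar P_{\min}\,\frac{m-1}{m+2\chi}\le\gamma_m\le M\bar P_{\min}.
$$

*(b) If each client holds at most $\alpha$ classes, then every law on cohorts of size at most $m$ has $\gamma\le(m\alpha-1)/(M-1)$.*

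*(c) If each client's amount of each class is an independent $\mathrm{Gamma}(\beta)$ variable and the cohort pools these amounts, then*

$$
\gamma_m=\frac{2m\beta}{2m\beta+1}.
$$

*If a group consists of $r$ equal shards with independent uniform labels, then*

$$
\gamma=1-\frac{M}{2r}\Big[1-\Big(1-\frac2M\Big)^r\Big].
$$

*(d) Let Assumption 1 hold, and draw clients independently from a population with uniform $\bar P$. For each classifier with finite $\mathcal E(q)$, there is a finite nonnegative measure $\lambda$ on $[0,1)$ such that*

$$
\mathcal E(q)-\mathcal L_m(q)=\int z^{m-1}\,d\lambda(z)\qquad\text{for all }m\ge1.
$$

*In particular, $\gamma_m$ is nondecreasing and concave in $m$.*

*Proof.* See Appendix D.

We draw three insights for balanced populations. First, concatenating just two random clients brings a possibly infinite price down to at most $2M+2$. Second, if each client is uniform on $\alpha$ classes, then $\chi=M/\alpha$. Parts (a) and (b) then show that, for $m\ge2$, random selection is within a factor $6$ of the best selection law. Third, with independent clients, the error hidden from the adjusted loss is completely monotone in $m$ for every network. Each additional client reveals no more of it than the previous one did.

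## V. The Price on Benchmark Partitions

Table I evaluates Theorem 4(c) at skew parameters used in [1]. The entries are computed values for independently drawn clients, not experimental results.

**Table I. The price $1/\gamma_m$.**

| Partition | $m=1$ | $m=5$ | $m=10$ | $m=20$ | $m=50$ |
|---|---|---|---|---|---|
| $\beta=0.05$, any $M$ | 11 | 3 | 2 | 1.5 | 1.2 |
| $\beta=0.1$, any $M$ | 6 | 2 | 1.5 | 1.25 | 1.1 |
| Two shards per client, $M=10$ | 10 | 1.81 | 1.33 | 1.14 | 1.05 |
| Two shards per client, $M=100$ | 100 | 11.7 | 5.92 | 3.26 | 1.77 |

A fixed federation can show a larger gap. In the CIFAR100 setting of [1], there are $100$ clients with at most two classes each. At most $100$ of the $4950$ class pairs share a client, so the local price is infinite. For cohorts of ten, Theorem 4(a) bounds the price by $24$.

## VI. Conclusion

The constant in (1) gives the exact worst-case cost of logit adjustment and of merging local classifiers under pure label skew. For finite realizable classes, it also gives the minimax cumulative risk as feature skew tends to zero from above. Concatenation helps by increasing this constant, at a rate that can be computed before training.

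**Limitations:** Particular datasets may pay less than the worst-case price. The constants are sharp for cross-entropy, and we do not claim that the classification-error bound is sharp. We do not analyze the optimization dynamics of SCALA. STAC evaluates every local classifier, and the learner in Theorem 3 enumerates its model class. That theorem also assumes an independently drawn group for each sample.

## Appendix A: Proof of Theorem 1

For label distributions $p,q$, define

$$
\Phi(p,q)=M\,\mathbb E_g\big[\langle p,P_g\rangle\,\mathrm{KL}(p^g\|q^g)\big].
$$

Since $\Pr(x\mid g)=M\mu(x)\langle p_x,P_g\rangle$, we have $\mathcal L(q)=\sum_x\mu(x)\Phi(p_x,q_x)$.

**Lemma 1** (cf. [15]). *If $\mathrm{KL}(p\|q)<\infty$, then $\Phi(p,q)\ge\gamma\,\mathrm{KL}(p\|q)$.*

*Proof.* Work on the support of $q$. For $0<s<1$, put $p_s=q+s(p-q)$ and $f_s=(p-q)/p_s$, so that $\langle p_s,f_s\rangle=0$. Define

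$$
V(\pi,f)=M\,\mathbb E_g\min_{c\in\mathbb R}\sum_yP_g(y)\pi(y)(f(y)-c)^2.
$$

Groups with $\langle q,P_g\rangle=0$ contribute nothing. For any other group, the function $s\mapsto\langle p_s,P_g\rangle\mathrm{KL}(p_s^g\|q^g)$ and its derivative vanish at $0$. Its second derivative is

$$
\sum_yP_g(y)p_s(y)f_s(y)^2-\frac{\langle p-q,P_g\rangle^2}{\langle p_s,P_g\rangle}, \tag{2}
$$

which is the minimum appearing in $V(p_s,f_s)$. Taylor's formula and Tonelli's theorem give

$$
\Phi(p,q)=\int_0^1(1-s)V(p_s,f_s)\,ds,\qquad
\mathrm{KL}(p\|q)=\int_0^1(1-s)\langle p_s,f_s^2\rangle\,ds. \tag{3}
$$

It suffices to show that $V(\pi,f)\ge\gamma\langle\pi,f^2\rangle$ whenever $\langle\pi,f\rangle=0$. For fixed $f$, the difference between the two sides is concave in $\pi$. It is therefore minimized at a vertex of the polytope of distributions satisfying $\langle\pi,f\rangle=0$.

Each vertex has at most two nonzero entries. With one entry, both sides vanish. With entries $t,1-t$ at $y,y'$, direct calculation gives

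$$
V(\pi,f)=\gamma_{yy'}(t)\,t(1-t)(f(y)-f(y'))^2=\gamma_{yy'}(t)\langle\pi,f^2\rangle. \tag{4}
$$

This proves the lemma. ∎

The lower bounds in Theorems 1–3 all use the following family. Fix $y\ne y'$, $t\in(0,1)$, an integer $d\ge1$ and $\delta>0$ with

$$
\rho=\frac{\delta}{\min(t,1-t)}<1.
$$

The input set has $2d$ *shared points* $(j,\sigma)\in[d]\times\{\pm1\}$ and one *anchor* for each class. Each shared point has $\mu$-mass $1/(4Md)$. The anchors of $y$ and $y'$ have masses $(1-t/2)/M$ and $(1-(1-t)/2)/M$. Every other anchor has mass $1/M$.

For $\theta\in[-1,1]^d$, define a posterior $p[\theta]$ as follows. At an anchor, it is the point mass on that class. At $(j,\sigma)$, it gives probability $t+\delta\sigma\theta_j$ to $y$ and the rest to $y'$. Each class has total mass $1/M$, so this defines valid class-conditional distributions with the same $\mu$ for every $\theta$. Write $\mathcal E_\theta,\mathcal L_\theta$ for the risks when $p[\theta]$ is the truth.

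**Lemma 2.** *For all $\theta,\theta'\in[-1,1]^d$,*

$$
\mathcal L_\theta(p[\theta'])\le\frac{\gamma_{yy'}(t)}{1-\rho}\,\mathcal E_\theta(p[\theta']).
$$

*Proof.* Anchors contribute zero. At a shared point, each $p_s$ in (3) has entries $t',1-t'$ with $t'\ge(1-\rho)t$ and $1-t'\ge(1-\rho)(1-t)$. Hence $\gamma_{yy'}(t')\le\gamma_{yy'}(t)/(1-\rho)$. Now apply (3) and (4). ∎

**Part (a).** Summing Lemma 1 against $\mu$ proves the inequality. For sharpness, apply Lemma 2 with $d=1$, $\theta=1$ and $\theta'=0$. Let $\delta\to0$, and then take the infimum over $y,y',t$.

**Part (b).** Let $\tilde p_a$ be the balanced posterior given $h(x)=a$. The data $(h(x),y)$ also satisfy Assumption 1, with group posteriors $\tilde p_a^g$. Denote their excess risks by $\mathcal E^h$ and $\mathcal L^h$. Adding and subtracting the Bayes loss given $h(x)$ yields

$$
\mathcal E(q\circ h)=\mathcal E(\tilde p\circ h)+\mathcal E^h(q),\qquad
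\mathcal L(q\circ h)=\mathcal L(\tilde p\circ h)+\mathcal L^h(q).
$$

Thus $\varepsilon_c=\mathcal L_c(\tilde p\circ h)$ and $\varepsilon_s=\mathcal L_s^h(q)$. Applying part (a) to each term proves the bound.

Taking $h$ to be the identity gives $\varepsilon_c=0$, so $1/\gamma_s$ is sharp by part (a). For $1/\gamma_c$, take truth $p[1]$ with $d=1$, let $h$ merge the two shared points, and set $q=\tilde p$. Then $\varepsilon_s=0$ and $q\circ h=p[0]$, so Lemma 2 applies. ∎

## Appendix B: Proof of Theorem 2

Fix an input $x$ and drop it from the notation. Put

$$
\Psi=M\,\mathbb E_g\big[\langle p,P_g\rangle\,\mathrm{KL}(p^g\|q_g)\big].
$$

The average of $\Psi$ under $\mu$ is $\varepsilon$, so we may assume that $\Psi<\infty$.

**Lemma 3.** *For every label distribution $v$ with $\mathrm{KL}(p\|v)<\infty$,*

$$
\mathrm{KL}(p\|vT)\le\mathrm{KL}(p\|v)+\frac{\Psi-\Phi(p,v)}{M}.
$$

*Proof.* Define a channel $W$ from labels to observations. On input $y$, it outputs a group $g$ with density $P_g(y)$ relative to the law of groups. With the remaining probability $1-\bar P(y)$, it reveals $y$.

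Under input law $p$, the observation $g$ has density $\langle p,P_g\rangle$ and gives posterior $p^g$. A revealed label gives the same posterior under $p$ and $v$. The chain rule therefore yields

$$
\mathrm{KL}(p\|v)=\mathrm{KL}(pW\|vW)+\Phi(p,v)/M. \tag{5}
$$

Now consider two joint laws of an observation and a label.

- In the first, draw the observation from $pW$ and the label from its posterior under $p$.
- In the second, draw the observation from $vW$. Draw the label from $q_g$ if a group is observed, and copy it if a label is revealed.

Their label marginals are $p$ and $vT$, and their divergence is $\mathrm{KL}(pW\|vW)+\Psi/M$. Data processing and (5) complete the proof. ∎

**Part (a).** We first show that $\mathrm{KL}(p\|\hat q)<\infty$.

Suppose that $\gamma>0$. Letting $t\to0$ in (1) shows that $\gamma\le M\bar P_{\min}\le1$. For $v_j=v_0T^j$, Lemmas 1 and 3 give

$$
\mathrm{KL}(p\|v_{j+1})\le(1-\gamma/M)\,\mathrm{KL}(p\|v_j)+\Psi/M.
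$$

These divergences are bounded, so the divergence at the limit is finite by lower semicontinuity.

Suppose instead that each $q_g$ has the support of $P_g$. Then $T(y,y')>0$ if and only if $T(y',y)>0$. Every communicating class is closed, so $\hat q$ is strictly positive.

In both cases, apply Lemma 3 with $v=\hat q=\hat qT$ and cancel the finite divergences. This gives $\Phi(p,\hat q)\le\Psi$. Averaging over $x$ and using Lemma 1 proves the claim.

**Part (b).** Use the family of Appendix A with $d=1$, and supply the local classifiers $q_{g,x}=p[0]_x^g$. If the truth is $p[0]$, then $\varepsilon=0$. A rule with finite $C$ must therefore output $p[0]$ almost surely.

If the truth is $p[1]$, the rule receives identical inputs and again outputs $p[0]$. Its risk is now positive, and $\varepsilon=\mathcal L_1(p[0])$. Lemma 2 gives $C\gamma_{yy'}(t)\ge1-\rho$. Let $\delta\to0$ and take the infimum over $y,y',t$. ∎

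## Appendix C: Proof of Theorem 3

**Upper bounds.** Assume that $\gamma>0$. We use the standard Bayesian telescoping argument [17]. After $n$ samples, give each $f\in\mathcal H$ a normalized weight

$$
w_n(f)\propto\prod_{i\le n}f_{x_i}^{g_i}(y_i).
$$

Form the local classifiers $q^{(n)}_{g,x}=\sum_fw_n(f)f_x^g$. These need not be adjustments of a single classifier, so we merge them by STAC to obtain $\hat q_n$.

The product of the predictive probabilities is the average likelihood over $\mathcal H$. Since $p\in\mathcal H$, almost surely

$$
\sum_{i=1}^{n+1}\log\frac{p_{x_i}^{g_i}(y_i)}{q^{(i-1)}_{g_i,x_i}(y_i)}\le\log N.
$$

The factor $u_g(x)$ cancels from the group posterior, which is still $p_x^g$. The law of $(g,x)$ has density at least $1-\nu$ relative to its law under Assumption 1. Let $\varepsilon_i$ be the average local excess loss of $q^{(i)}$ under Assumption 1. Taking expectations gives

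$$
(1-\nu)\sum_{i=0}^n\mathbb E\,\varepsilon_i\le\log N.
$$

Theorem 2(a) now proves the bound on $R_\Sigma$. Since $\mathcal E$ is convex, the average of $\hat q_0,\dots,\hat q_n$ proves the bound on $R_n$.

**Lower bounds.** Use the family of Appendix A with $\theta\in\{\pm1\}^d$, and take $\delta$ small enough that $\rho/(1-\rho)\le\nu$. At shared points, set

$$
u_g(x)=\frac{\langle p[0]_x,P_g\rangle}{\langle p[\theta]_x,P_g\rangle}\in\Big[\frac1{1+\rho},\frac1{1-\rho}\Big],
$$

with value $1$ if both terms vanish.

Classes $y$ and $y'$ each put at most half of their mass on the shared points. We can therefore restore their normalization by choosing $u_g$ at their anchors within $\rho/(1-\rho)$ of $1$. These anchor values do not depend on $\theta$, because $\sigma\theta_j$ takes both signs for each $j$. Set $u_g=1$ at the other anchors. Assumption 2 then holds, and the law of $(g,x)$ does not depend on $\theta$.

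Make $\theta$ random, let $S_n$ denote the first $n$ samples, and put $\bar\theta_n=\mathbb E[\theta\mid S_n]$. The posterior mean of $p[\theta]$ is $p[\bar\theta_n]$, and it minimizes posterior expected KL risk. Every learner thus has average risk at least

$$
e_n=\mathbb E\,\mathcal E_\theta(p[\bar\theta_n]).
$$

In the next sample $(g,x,Y)$, the pair $(g,x)$ is independent of $(\theta,S_n)$. Hence

$$
\begin{aligned}
I(\theta;S_{n+1})-I(\theta;S_n)
&=I(\theta;Y\mid g,x,S_n)\\
&\le\mathbb E\,\mathrm{KL}\big(p[\theta]_x^g\,\big\|\,p[\bar\theta_n]_x^g\big)\\
&\le\frac{\mathbb E\,\mathcal L_\theta(p[\bar\theta_n])}{1-\rho}
\le\frac{\gamma_{yy'}(t)}{(1-\rho)^2}\,e_n. 
\end{aligned}\tag{6}
$$

The first inequality is the variational bound on mutual information. The second uses the bound on $u_g$ at shared points, and the third is Lemma 2.

For every $t$ we have $\gamma_{yy'}(t)\ge M\,\mathbb E_g\min(P_g(y),P_g(y'))$. So if $\gamma=0$, we can choose $y,y'$ that almost surely do not share a group. The data are then independent of $\theta$. For uniform $\theta\in\{\pm1\}$, the risk $e_n$ is a positive constant, and both lower bounds follow. From now on, assume that $\gamma>0$.

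*Cumulative risk.* Take $\theta$ uniform on $N$ distinct sign vectors. They induce distinct sample distributions, so $I(\theta;S_n)\to\log N$. Summing (6) gives

$$
\sum_{n\ge0}e_n\ge\frac{(1-\rho)^2\log N}{\gamma_{yy'}(t)}.
$$

Let $\delta\to0$ and optimize over $y,y',t$.

*Risk after $n$ samples.* Take $d=\lfloor\log_2N\rfloor$ and $\theta$ uniform on $\{\pm1\}^d$. For large $n$, choose $\delta$ so that $e_0=d/(4n\gamma_{yy'}(t))$. Then $\delta\to0$, and conditional independence of the samples together with (6) gives

$$
I(\theta;S_n)\le nI(\theta;S_1)\le(1+o(1))\,d/4.
$$

Independence of the coordinates and Pinsker's inequality give

$$
I(\theta;S_n)\ge\sum_jI(\theta_j;S_n)\ge\tfrac12\mathbb E\|\bar\theta_n\|^2.
$$

Thus $\mathbb E\|\theta-\bar\theta_n\|^2=d-\mathbb E\|\bar\theta_n\|^2\ge(1-o(1))\,d/2$.

By (3), uniformly over $\theta'\in[-1,1]^d$,

$$
\mathcal E_\theta(p[\theta'])=(1+o(1))\,e_0\,\|\theta-\theta'\|^2/d.
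$$

Therefore $e_n\ge(1-o(1))\,d/(8n\gamma_{yy'}(t))$. Optimizing over $y,y',t$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** The upper bound follows by letting $t\to0$ in (1). For the lower bound, fix $y,y',t$ and put

$$
A_k=\frac{P_k(y)}{\bar P(y)},\qquad B_k=\frac{P_k(y')}{\bar P(y')},\qquad Z_k=tA_k+(1-t)B_k.
$$

Each sequence has average $1$. The function $(a,b)\mapsto ab/(ta+(1-t)b)$ is nondecreasing in both arguments and homogeneous of degree one. Writing $g$ for the cohort, we obtain

$$
\gamma_{yy'}(t)\ge\frac{M\bar P_{\min}}{m}\,\mathbb E\frac{\sum_{i,j\in g}A_iB_j}{\sum_{k\in g}Z_k}.
$$

For all $i,j$, including $i=j$, the event $i,j\in g$ has probability at least $m(m-1)/K^2$. Given this event, each other client belongs to $g$ with probability at most $m/K$. The conditional mean of the denominator is therefore at most $Z_i+Z_j+m$.

Apply Jensen's inequality first conditionally, and then with the probability weights $A_iB_j/K^2$:

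$$
\frac{\gamma_{yy'}(t)}{M\bar P_{\min}}\ge\frac{m-1}{K^2}\sum_{i,j}\frac{A_iB_j}{Z_i+Z_j+m}\ge\frac{m-1}{m+2\chi}.
$$

The last step uses $\frac1K\sum_kA_kZ_k\le\chi$ and $\frac1K\sum_kB_kZ_k\le\chi$, which follow from Cauchy–Schwarz.

**Part (b).** Average $\gamma_{yy'}(1/2)$ over ordered pairs and use $2ab/(a+b)\le\sqrt{ab}$. Since $P_g$ has at most $m\alpha$ nonzero entries,

$$
\gamma\le\frac{\mathbb E_g\big(\sum_y\sqrt{P_g(y)}\big)^2-1}{M-1}\le\frac{m\alpha-1}{M-1}.
$$

**Part (c).** Both laws are invariant under permutations of the classes. Thus $\gamma_{yy'}(t)$ is symmetric about $1/2$. It is also convex, so $\gamma=\gamma_{yy'}(1/2)$.

In the Gamma model, $P_g$ is Dirichlet with all parameters equal to $b=m\beta$. Write $(P_g(y),P_g(y'))=(SU,S(1-U))$, where $\mathbb ES=2/M$ and $U\sim\mathrm{Beta}(b,b)$ is independent of $S$. Then

$$
\gamma=4\,\mathbb E[U(1-U)]=\frac{2b}{2b+1}.
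$$

In the shard model, let $L\sim\mathrm{Bin}(r,2/M)$ count the shards labeled $y$ or $y'$. Given $L$, the product of the two counts has mean $L(L-1)/4$. Hence $\gamma=\frac{M}{2r}\mathbb E(L-1)_+$. The identity $\mathbb E(L-1)_+=2r/M-1+(1-2/M)^r$ gives the formula.

For part (d), we use the following representation.

**Lemma 4.** *Let $Z\ge0$ be bounded with $\mathbb EZ=1$. Let $\mathbb ED=0$ and $|D|\le CZ$ for a constant $C$. Let $(\bar D,\bar Z)$ be the average of $m$ independent copies of $(D,Z)$. Put*

$$
\phi(\xi)=\mathbb Ee^{-\xi Z},\qquad c(\xi)=\frac{\mathbb E[De^{-\xi Z}]}{\mathbb E[Ze^{-\xi Z}]}.
$$

*Then*

$$
\mathbb E\frac{\bar D^2}{\bar Z}=\int_0^\infty\phi(\xi)^{m-1}\,\mathbb E\big[(D-c(\xi)Z)^2e^{-\xi Z}\big]\,d\xi .
$$

*Proof.* Write $a=\mathbb E[D^2e^{-\xi Z}]$, $b=\mathbb E[De^{-\xi Z}]$ and $\psi=-\phi'>0$. Then $c=b/\psi$ and $|c|\le C$. Using $1/z=\int_0^\infty e^{-\xi z}d\xi$ and expanding the square gives

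$$
\mathbb E\frac{\bar D^2}{\bar Z}=\int_0^\infty\big[a\phi^{m-1}+(m-1)b^2\phi^{m-2}\big]\,d\xi .
$$

The function $b^2/\psi$ vanishes at $0$ because $\mathbb ED=0$. It vanishes at infinity because it is at most $C^2\psi$. Integration by parts therefore turns the second term into $\int\phi^{m-1}(b^2/\psi)'\,d\xi$, where

$$
(b^2/\psi)'=-2c\,\mathbb E[DZe^{-\xi Z}]+c^2\,\mathbb E[Z^2e^{-\xi Z}].
$$

These terms are integrable, since $\int_0^\infty\mathbb E[Z^2e^{-\xi Z}]\,d\xi=1$. Adding $a$ completes the square. ∎

**Part (d).** Fix $x$ and $s\in(0,1)$ in (3). For a random client $k$, set

$$
Z=M\langle p_s,P_k\rangle,\qquad D=M\langle p-q,P_k\rangle.
$$

Since $\bar P$ is uniform, these satisfy the conditions of Lemma 4 with $C=\max_y|f_s(y)|$. By (2),

$$
\langle p_s,f_s^2\rangle-V(p_s,f_s)=\mathbb E[\bar D^2/\bar Z].
$$

Lemma 4 expresses this as a nonnegative mixture of powers $z^{m-1}$, with $z=\phi(\xi)<1$ and a mixing measure that does not depend on $m$. Integrating against $(1-s)\,ds$ and $\mu$ gives $\lambda$. Its total mass is $\mathcal E(q)-\mathcal L_1(q)<\infty$.

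It follows that $\mathcal L_m(q)$ is nondecreasing and concave in $m$. By Theorem 1(a), $\gamma_m$ is the infimum of the ratios $\mathcal L_m(q)/\mathcal E(q)$, so it has both properties. ∎
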